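# Network games with conformists and rebels beyond bounded degree

Claude

*Autonomous unpublished manuscript*

## Abstract

When conformists and rebels share a large random network of bounded average degree, pure strategy Nash equilibria typically do not exist. We show that this conclusion is reversed at logarithmic degree, even when rebels form the majority and nothing favors either strategy. Fix a conformist share $\alpha\ne 1/2$. On an Erdős–Rényi network with $n$ players and average degree between $C\log n$ and $n/2$, the game has exponentially many strict equilibria with high probability. Their growth rate lies between $(2\alpha-1)^2/(2\pi)$, up to an error that vanishes as $C$ grows, and $(2\alpha-1)^2/\pi$. Existence survives a sufficiently small share of stubborn agents, or sufficiently weak heterophily. For $\alpha=1/2$ and degree between $C\log n$ and $n/4$, any fixed heterophily removes all pure equilibria, whereas any fixed homophily yields one. Finally, on Erdős–Rényi networks without stubborn agents and with $\alpha$ slightly below $1/2$, asynchronous best response dynamics needs exponential time to reach an equilibrium from almost every initial profile. The proofs combine a second moment estimate with a method for turning exponentially many approximate equilibria into exact ones.

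**Keywords:** Network games, Conformists and rebels, Random networks, Homophily, Best response dynamics

**JEL:** C62, C72, C73, D85

## 1. Introduction

### 1.1 Research background

In the fashion game, a conformist wants to match most of her neighbors and a rebel wants to differ from most of hers (Jackson, 2008). With one type only, the game has a potential and hence a pure strategy Nash equilibrium (PNE). With both types, each conformist–rebel edge is a game of matching pennies, and deciding whether a PNE exists is NP-hard (Cao and Yang, 2014).

Cao, Sánchez and Zhang (2026) show that these two types, together with stubborn agents, can represent binary network games with arbitrary individual payoff matrices. They call the resulting model a CRS game. They give sufficient conditions for a PNE, prove that PNE disappear in large random networks of fixed average degree, and derive a mean-field criterion under which the dynamics has stable boundary fixed points. Pei, Cao and Zhang (2026) extend the nonexistence theorem to several strategies and to other sparse degree distributions. Together, these results associate equilibrium with cohesion within a type, and its absence with numerous conformist–rebel edges.

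Both sides of this picture rest on special structures. The sufficient conditions fix the strategies of one type and solve a potential game for the other. The nonexistence proofs find a small subgraph on which best responses cycle. Neither argument applies to a well-connected, well-mixed population with a rebel majority. There, most neighbors of every conformist are rebels, and each best response is decided by small fluctuations in the player's neighborhood.

### 1.2 Our contribution

We determine the order of the degree at which equilibria appear in such populations. For every conformist share $\alpha\neq1/2$, an Erdős–Rényi network with average degree between $C\log n$ and $n/2$ has exponentially many strict PNE with high probability (Theorem 1). A small share of stubborn agents is allowed. When both types are present, the order $\log n$ cannot be improved. Without stubborn agents, we also determine the growth rate of the number of PNE up to a factor of essentially two (Theorem 2).

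We then let the linking probability depend on whether two players have the same type. For equal shares, the mean-field criterion of Cao, Sánchez and Zhang (2026) marks the exact boundary between existence and nonexistence. For unequal shares, equilibria persist beyond that boundary (Theorem 3).

Finally, we show that abundant equilibria can be out of reach. With a slight rebel majority and no stubborn agents, every PNE is surrounded by a region from which best responses lead away. From almost every initial profile, reaching a PNE therefore takes exponential time (Theorem 4).

The main obstacle is that a PNE tolerates no dissatisfied player. Comparison with a Gaussian model leaves a small fraction of such players, and without a potential they cannot be removed by local improvements. Proposition 2 removes all of them at logarithmic degree.

### 1.3 Related literature

Zhang et al. (2018) relate equilibria of the fashion game to homophily, and Arditti et al. (2021) give existence and convergence conditions based on cohesiveness. Chellig, Durbac and Fountoulakis (2022) study best responses on random graphs when all players have the same payoff matrix.

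With a single type, balanced equilibria are friendly or unfriendly bisections. Ferber et al. (2022) find bisections of $G(n,1/2)$ in which all but $o(n)$ vertices are friendly. Dandi, Gamarnik and Zdeborová (2023) obtain positive margins in sparse and dense graphs, again with exceptional vertices. Minzer, Sah and Sawhney (2023) remove the exceptions for $G(n,1/2)$. These last two papers are the closest to ours in method. Both build on Gamarnik and Li (2018) and rely on numerical verification of a second moment inequality. We follow their second moment approach and the Lindeberg comparison used by Dandi et al. Our inequality covers every unequal mixture of the two types and can be checked by hand.

Several other ingredients come from spin glass theory. The Gaussian first moment goes back to Tanaka and Edwards (1980); see also Addario-Berry et al. (2019). Lemma 3 is a sparse version of the estimates for adding one constraint to a perceptron (Talagrand, 2011; Nakajima and Sun, 2023). In a network, the links of one player also enter her neighbors' constraints, and Lemma 4 controls this feedback. Theorem 4 uses the mechanism that isolates solutions of the binary perceptron (Perkins and Xu, 2021; Abbe, Li and Sly, 2021). Garnier-Brun, Benzaquen and Bouchaud (2024) study the failure of learning in a related Gaussian game by methods of statistical physics.

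### 1.4 Paper structure

Section 2 defines the game and the networks. Section 3 treats the existence and number of PNE, and Section 4 treats the dynamics. Section 5 discusses an extension and the remaining questions. The proofs are in the *Appendix*.

## 2. Model

### 2.1 Network games with three types of players

Players $1,\dots,n$ are conformists ($s_i=1$) or rebels ($s_i=-1$). There are $\lfloor\alpha n\rfloor$ conformists, where $\alpha\in[0,1]$ is fixed, and we write
$$\beta=2\alpha-1 .$$
A further $k$ players are stubborn, and $N=n+k$. Each player uses a strategy $x_i\in\{-1,1\}$, and the strategies of stubborn agents never change.

Let $A$ be the adjacency matrix of the network. A conformist earns one unit for each neighbor who uses her strategy, and a rebel earns one unit for each neighbor who does not. The *advantage* of player $i\le n$, namely her loss from switching, is therefore
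$$s_ix_i\sum_{j}A_{ij}x_j .$$
She is *dissatisfied* if this number is negative. A profile is a PNE if nobody is dissatisfied, and a *strict* PNE if all advantages are positive.

In the asynchronous best response dynamics, one uniformly random player is selected at each step. She switches if and only if she is dissatisfied.

### 2.2 Random networks

Types and stubborn strategies are fixed before the network is drawn. In $G(N,p)$, each pair is linked independently with probability $p$.

In the *two-type network* $G(n,p,\rho)$ there are no stubborn agents. Pairs of the same type are linked with probability $p(1+\rho)$, and other pairs with probability $p(1-\rho)$, independently. Here $p\le1/4$ and $\rho\in(-1,1)$ is fixed. Positive $\rho$ means homophily and negative $\rho$ means heterophily.

An event holds *with high probability* (w.h.p.) if its probability tends to one as $n\to\infty$.

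## 3. Pure strategy Nash equilibrium

**Theorem 1.** *Let $\alpha\ne1/2$ and $0<\sigma<\beta^2/(2\pi)$. There are $\kappa_0,\varepsilon,C>0$, depending only on $\alpha$ and $\sigma$, with the following property. If $k\le\varepsilon n$ and $C\log n\le np\le n/2$, then w.h.p. the CRS game on $G(N,p)$ has at least $e^{\sigma n}$ PNE in which $|\sum_jx_j|\le1$ and every conformist and rebel has advantage at least $\kappa_0\sqrt{np}$.*

The order of the degree is optimal when $0<\alpha<1$. If $k=0$ and $1\le np\le(\frac12-\varepsilon)\log n$, the number of isolated edges tends to infinity in probability. By exchangeability, w.h.p. one of them joins a conformist to a rebel, and then no PNE exists.

The main case is $0<\alpha<1/2$ with $k=0$. Here all three sufficient conditions in Theorem 2 of Cao, Sánchez and Zhang (2026) fail. Conformist–rebel edges are plentiful, and conformists are a minority among the neighbors of each conformist. Moreover, no partition of the rebels cuts much more than half of the edges between them.

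The proof (*Appendix*, sections B–D) has two parts. At a balanced profile, the expected influence of a player's neighbors is zero, so we first replace the centered network by a Gaussian matrix $G$. If the quantities $x_i(Gx)_i$ were independent, each player would be satisfied with probability $1/2$, and the expected number of PNE would be one. They are in fact positively correlated, because each edge is seen from both ends. This favors sign patterns with a majority of either sign, and contributes a factor of at least $e^{\beta^2n/(2\pi)+o(n)}$. A second moment estimate shows that this gain is typical, which yields exponentially many approximate equilibria of the network game.

In the second part, we weight profiles by a penalty on small advantages and strengthen the penalty in stages. As long as the weight is spread over exponentially many profiles, a given player is very likely to be satisfied on a substantial part of it. At the last stage, each player fails with probability at most $n^{-2}$.

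The dependence of the growth rate on $\beta$ is also of the right order.

**Theorem 2.** *If $k=0$, $p\le1/2$ and $np\to\infty$, then w.h.p. the game on $G(n,p)$ has at most $\exp\{(\beta^2/\pi+o(1))n\}$ PNE.*

We next consider homophily. Let $K_{XY}$ be the number of edges between types $X$ and $Y$. The mean-field system of Cao, Sánchez and Zhang (2026) has stable boundary fixed points when $K_{CR}<2\sqrt{K_{CC}K_{RR}}$. In $G(n,p,\rho)$ with $0<\alpha<1$, the ratio of the two sides tends to $(1-\rho)/(1+\rho)$. The boundary of their criterion is thus $\rho=0$.

**Theorem 3.** *Consider the game on $G(n,p,\rho)$.*

*(i) Let $\alpha\neq1/2$ and $0<\sigma<\beta^2/(2\pi)$. There are $\varepsilon,C>0$ such that, if $|\rho|\le\varepsilon$ and $np\ge C\log n$, then w.h.p. there are at least $e^{\sigma n}$ strict PNE.*

*(ii) Let $\alpha=1/2$, let $n$ be even and let $\rho\ne0$. There is $C=C(\rho)$ such that, if $np\ge C\log n$, then w.h.p. a PNE exists when $\rho>0$ and no PNE exists when $\rho<0$.*

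Nonexistence in (ii) holds up to linear degree. Its proof excludes unbalanced profiles by a cycle in the average strategies of the two types, and balanced profiles by counting (*Appendix*, section F).

## 4. Evolutionary dynamics

**Theorem 4.** *There are $\alpha_0<1/2$ and $c>0$ with the following property. Let $\alpha_0<\alpha<1/2$, $k=0$, $p\le1/2$ and $np\to\infty$. Then w.h.p. the network $G(n,p)$ is such that, from all but a fraction $e^{-cn}$ of initial profiles, the asynchronous best response dynamics reaches a PNE within $e^{cn}$ steps with probability at most $e^{-cn}$.*

To see the reason, start at a PNE and switch a small fraction $\delta$ of the players. The advantage of each remaining player moves by about $\sqrt{\delta np}$, so a fraction of order $\sqrt\delta$ become dissatisfied. They outnumber the switched players, and the next revision is more likely to increase the distance from the PNE than to reduce it. Near $\alpha=1/2$ there are few enough equilibria to prove this for all of them, and for all such perturbations, at once (*Appendix*, section G).

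When $np\ge C\log n$, Theorems 1 and 4 apply together. The game then has exponentially many strict equilibria, but a simulation of polynomial length from a random profile finds none w.h.p.

## 5. Discussion

### 5.1 Concluding remarks

In a well-mixed population with unequal shares of conformists and rebels, the absence of pure equilibria is an effect of low degree. Above a logarithmic degree, equilibrium requires neither a cohesive type nor a preferred strategy. Existence and convergence are nevertheless separate questions, since fluctuations can last for exponential time in a game with many strict equilibria.

### 5.2 Extension: friendly bisections

Taking $\alpha=1$ or $\alpha=0$ in Theorem 1 gives a statement about graphs.

**Corollary 1.** *There are $\kappa_0,C>0$ such that, for $C\log n\le np\le n/2$, w.h.p. $G(n,p)$ has exponentially many bisections in which every vertex has at least $\kappa_0\sqrt{np}$ more neighbors in its own part than in the other part. The same holds with "own" and "other" exchanged.*

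This carries the existence of perfectly friendly bisections from $p=1/2$ (Minzer, Sah and Sawhney, 2023) down to logarithmic degree. It does not identify the optimal margin, as their theorem does.

### 5.3 Limitations

We do not decide existence at the critical point $\alpha=1/2$, $\rho=0$, and we do not find the sharp constant in the degree or the exact growth rate. Theorem 1 allows only a small share of stubborn agents. Theorem 4 is proved only for $\alpha$ close to $1/2$. Whether convergence is slow for every $0<\alpha<1/2$ is left open.

# Appendix

## S1. Theoretical analysis

### A. Preliminaries

Throughout, $n$ is large and $c,C$ are positive constants that may change from line to line. Auxiliary notation is local to each section. The standard normal density and distribution function are $\varphi$ and $\Phi$, and $z,z',z_i,z_i'$ are independent standard normal variables.

Let $p_{ij}\le1/2$ be the linking probabilities and let $N\le2n$. Put
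$$W_{ij}=(A_{ij}-p_{ij})/\sqrt d\quad(i\ne j),\qquad W_{ii}=0 .$$
The scale $d\in[1,n]$ always satisfies $\operatorname{Var}W_{ij}\le2/n$. Except in section F, $d=np(1-p)$.

A *Gaussian counterpart* of $W$ is a symmetric matrix $G$ with independent centered Gaussian entries on and above the diagonal. It has the same variances as $W$ off the diagonal, and variances at most $4/n$ on it. The *GOE matrix* is the $n\times n$ case with variances $1/n$ off the diagonal and $2/n$ on it. The law of $G$ is invariant under $G_{ij}\mapsto x_ix_jG_{ij}$.

The *margin* of player $i$ is $m_i(x)=s_ix_i(Wx)_i$, or $s_ix_i(Gx)_i$ in the Gaussian model.

**Lemma 1.** *Let $\Omega$ be a finite nonempty set. For each $\omega\in\Omega$, let $x^\omega,\bar x^\omega$ be profiles, and let $V_{\omega,i}:\mathbb R^2\to\mathbb R$ have partial derivatives of orders one to three bounded by $B\ge1$. Define*
$$\Psi(W)=\log\sum_{\omega\in\Omega}\exp\Big\{-\sum_{i\le n}V_{\omega,i}\big((Wx^\omega)_i,(W\bar x^\omega)_i\big)\Big\}.$$

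*(a) For $0<\eta\le1$, $\mathbb P(|\Psi-\mathbb E\Psi|\ge\eta n)\le2e^{-c\eta^2n/B^2}$, both for $W$ and for $G$.*

*(b) $|\mathbb E\Psi(W)-\mathbb E\Psi(G)|\le CB^3n/\sqrt d$.*

*Proof.* For $j\le3$, the $j$th derivative of $\Psi$ in one entry is at most $CB^j$ in absolute value.

Freedman's (1975) inequality states that a martingale with increments bounded by $b$ and total conditional variance at most $v$ deviates by $t$ with probability at most $2\exp\{-t^2/(2v+2bt)\}$. Revealing the entries of $W$ one at a time gives $b\le CB/\sqrt d$ and $v\le CB^2n$. For $G$, use Gaussian concentration, since $\Psi$ is $CB\sqrt n$-Lipschitz in the standardized entries. This proves (a).

For (b), replace the entries one at a time and expand to third order, as in Lindeberg's method (Chatterjee, 2006). Off the diagonal, the first two moments agree and the third absolute moments are $O(1/(n\sqrt d))$. The diagonal contributes $O(B^2)$ in total. ∎

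### B. Moments in the Gaussian model

Let $G$ be the GOE matrix. For $\kappa\ge0$ define
$$a=\beta\frac{\varphi(\kappa)}{\Phi(-\kappa)},\qquad \sigma_\kappa=\log\big(2\Phi(-\kappa)\big)+\frac{a^2}4,$$
$$\mathcal E_x=\Big\{\min_i m_i(x)\ge\kappa+\tfrac1n,\ \ |x^\top Gx-an|\le n^{3/4}\Big\}.$$
Note that $\sigma_\kappa\to\beta^2/(2\pi)$ as $\kappa\to0$.

**Proposition 1.** *If $\beta\ne0$ and $\kappa>0$ is sufficiently small, then*
$$\mathbb P(\mathcal E_x)=2^{-n}e^{\sigma_\kappa n+o(n)},\qquad\sum_{x,x'\in\{\pm1\}^n}\mathbb P(\mathcal E_x\cap\mathcal E_{x'})\le e^{2\sigma_\kappa n+o(n)} .$$

*Proof.* Replacing $(G,s)$ by $(-G,-s)$, we may assume $\beta>0$. By sign invariance we may take $x=\mathbf 1$ in each probability.

*First moment.* The vector $y=G\mathbf 1$ has covariance $I+\mathbf{11}^\top/n$. Its density relative to the standard Gaussian law is $2^{-1/2}\exp\{(\sum y_i)^2/(4n)\}$, which equals $e^{a^2n/4+o(n)}$ on $\mathcal E_x$. Under the standard law, the margin constraints have probability $\Phi(-\kappa)^ne^{O(1)}$. Given these constraints, $\sum y_i$ has mean $an+O(1)$ and variance $O(n)$. This proves the first formula.

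*Second moment.* The sum depends on the types only through the number of conformists. At the cost of a factor $e^{o(n)}$, we may therefore take the $s_i$ to be independent signs with mean $\beta$.

Since $\mathcal E_{x'}=\mathcal E_{-x'}$, it suffices to consider $q=x\cdot x'/n\ge0$. The terms with $q=1$ contribute $e^{\sigma_\kappa n+o(n)}$, which is acceptable because $\sigma_\kappa>0$. For $q<1$, split the players into two classes according to the sign of $x_i'$. Their shares are $u_\pm=(1\pm q)/2$.

Let $I_i$ and $O_i$ be the sums of row $i$ over her own class and over the other class. The two margin constraints of player $i$ say that
$$|O_i|\le s_iI_i-\kappa-1/n .$$
The vectors $(I_i)$ and $(O_i)$ are independent. In class $\pm$ we can write $I_i=\sqrt{u_\pm}\,z_i+\tau_\pm$, with independent $\tau_\pm\sim N(0,1/n)$.

To decouple the $O_i$, add $\pm\zeta/\sqrt n$ to those in class $\pm$, where $\zeta$ is an independent standard normal variable. Comparing covariances shows that the result has the law of $\sqrt{1-u_\pm}\,z_i'+\tau'_\pm$, with independent $\tau'_\pm\sim N(0,1/n)$. With probability at least $c/\sqrt n$, the added terms have size at most $1/n$. Removing the shifts $\tau'_\pm$ only increases the probability of a product of symmetric intervals. So, at the cost of a factor $C\sqrt n$, we may replace the constraints by
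$$\sqrt{1-u_\pm}\,|z_i'|\le s_iI_i-\kappa .$$

On $\mathcal E_x\cap\mathcal E_{x'}$ we also have $|\sum I_i-an|\le n^{3/4}$. At the cost of $e^{o(n)}$, we may insert the factor $\exp\{-\omega(\sum I_i-an)\}$, where
$$g=\frac2\pi\arcsin q,\qquad\omega=\frac a{1+g/2}.$$
With $s$ a sign of mean $\beta$, put
$$X(t,u)=\frac{\mathbb P\big(s(\sqrt u\,z+t)-\kappa\ge\sqrt{1-u}\,|z'|\big)}{2\Phi(-\kappa)^2}.$$
Given $\tau_\pm$, a player in a class with parameters $(u,\tau)$ contributes the factor
$$e^{-\omega\tau+\omega^2u/2}\cdot2\Phi(-\kappa)^2X(\tau-\omega u,u).$$
There are at most $2^n\exp\{-n\sum_\pm u_\pm\log u_\pm\}$ pairs with overlap $q$. Substituting $t_\pm=\tau_\pm-\omega u_\pm$, their total contribution is at most
$$e^{2\sigma_\kappa n+o(n)}\int_{\mathbb R^2}e^{nJ_\kappa(q,t)}\,dt,$$
where
$$J_\kappa(q,t)=\sum_\pm\Big[-\frac{t_\pm^2}2-2\omega u_\pm t_\pm+u_\pm\log\frac{X(t_\pm,u_\pm)}{u_\pm}\Big]-\frac{\omega^2q^2}2-\frac{(\omega-a)^2}2 .$$
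Since $X$ is bounded,
$$J_\kappa\le C-|t|^2/4. \tag{S1}$$
Lemma 2 below shows that $J_\kappa\le0$. The integral is then at most $\int e^{J_\kappa}dt\le C$. Summing over the at most $n$ values of $q$ completes the proof. ∎

**Lemma 2.** *For $0<\beta\le1$ and sufficiently small $\kappa$, we have $J_\kappa\le0$ on $[0,1)\times\mathbb R^2$.*

*Proof.* In Steps 1–3 we take $\kappa=0$, so that $a=\beta\sqrt{2/\pi}$.

*Step 1: one class.* Write
$$u=\sin^2\theta,\quad r=\frac{2\theta}\pi,\quad w=\frac{\sin2\theta}{2\theta},\quad y=\frac{t^2}2,\quad\Theta=2\Phi-1,$$
with $0<\theta<\pi/2$. Then $X(0,u)=r$ and $\partial_tX=2\varphi(t)[\beta+\Theta(t\cot\theta)]$. Using $|\Theta(t)|\le\sqrt{2/\pi}\,|t|$, we obtain
$$X/r\le1+\beta\Theta(t)/r+(w/u)(1-e^{-y}). \tag{S2}$$
We claim that
$$u\log\frac Xr\le\frac{au}r\,t+y\cdot\begin{cases}(w-a^2u/r^2)_+,&t\ge0,\\ \max(w,u/3),&t\le0.\end{cases} \tag{S3}$$

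For $t\ge0$, apply $1+b+b'\le\exp\{b+(b'-b^2/2)_+\}$ with $b=at/r$ and $b'=wy/u$.

For $t\le0$, let $\chi(y)=\int_0^1e^{-yv^2}dv$, so that $\beta\Theta(t)=at\chi$. Put $R=(1-e^{-y})/\chi$. Bounding the logarithm in (S2) by its tangent at $\chi$ gives
$$\log(X/r)\le at/r+wR/u+(\log\chi+1/\chi-1).$$
The last bracket is nonnegative. It is at most $(y-R)/3$, because
$$1-\chi+\chi\log\chi\le(y\chi-1+e^{-y})/3 .$$
Indeed, both sides vanish at $y=0$. Since $\chi+2y\chi'=e^{-y}$, their derivatives are $|\chi'|\log(1/\chi)$ and $|\chi'|y/3$, and Jensen's inequality gives $\chi\ge e^{-y/3}$. In particular $0\le R\le y$, and (S3) follows.

*Step 2: both classes.* Let $0<q<1$. The two values of $r$ are $r_\pm=(1\pm g)/2$. Define
$$\ell=\frac{u_-}{r_-},\quad\ell_+=\frac{u_+}{r_+},\quad\gamma=\frac{u_-}{r_-^2},\quad\lambda=\frac{1-\ell}g,\quad M=\frac{4q^2}{g^2}+1-3\ell_+^2,$$
$$K=\min\Big\{1,\ \frac{2\ell^2}{3\gamma}+\gamma a^2\Big\}.$$
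After inserting (S3) into $J_0$, the coefficient of $t_+$ is $-\ell_+\omega g/2$ and that of $t_-$ is $3\ell\omega g/2$.

In the larger class, $w\le2/\pi<2/3$. The quadratic term is thus at most $-t_+^2/6$, and the terms in $t_+$ total at most $3\ell_+^2\omega^2g^2/8$.

In the smaller class, the terms in $t_-$ are nonpositive for $t_-\le0$. The inequality $\sin\vartheta/\vartheta\le(2+\cos\vartheta)/3$ gives $1-w\ge2u_-/3=2\ell^2/(3\gamma)$. So for $t_-\ge0$ the quadratic term is at most $-Kt_-^2/2$, and the terms in $t_-$ total at most $9\ell^2\omega^2g^2/(8K)$.

Finally, $u_-\le r_-\le1/2$ and $q-g=g(1-g)\lambda$, so
$$\sum_\pm u_\pm\log\frac{u_\pm}{r_\pm}=\int_{u_-}^{r_-}\frac{v-u_-}{v(1-v)}\,dv\ge\frac{(q-g)^2}{2(1-g^2)}\ge\frac{g^2(1-g)\lambda^2}{2(1+g/2)^2}.$$
Since $a-\omega=\omega g/2$, these bounds combine to
$$J_0\le\frac{g^2D}{8(1+g/2)^2},\qquad D=a^2\Big(\frac{9\ell^2}K-M\Big)-4(1-g)\lambda^2 . \tag{S4}$$

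*Step 3: $D$ is negative.* Put $\vartheta=\pi(1-g)/2$. We use the following facts about functions of $g$.

- The function $\ell=\frac\pi2\int_0^1\sin(\vartheta v)\,dv$ is decreasing and concave, with $\ell(0)=1$. Hence $\lambda$ increases from $\pi/2-1$.
- The function $\gamma=(\pi\sin(\vartheta/2)/\vartheta)^2$ increases from $2$ to $\pi^2/4$, and $q/g$ decreases to $1$.
- The maximum of $\sin(\pi g/2)-1.14g$ is below $0.14$. Hence $\ell_+\le1.14$ and $M\ge4q^2/g^2-2.9$.

Evaluating at the endpoints gives the following bounds, where $M_0$ is a lower bound for $M$.

| Range of $g$ | $\ell\le$ | $\lambda\ge$ | $\gamma\le$ | $M_0$ | $\ell\big(3-\sqrt{2M_0/(3\gamma)}\big)^2\le$ | $8\lambda^2\ge$ |
|---|---|---|---|---|---|---|
| $[0,0.2]$ | 1 | 0.57 | 2.16 | 6.6 | 2.48 | 2.59 |
| $[0.2,0.5]$ | 0.87 | 0.68 | 2.35 | 5.1 | 2.82 | 3.69 |
| $[0.5,1)$ | 0.59 | 0.82 | 2.47 | 1.1 | 3.56 | 5.37 |

Suppose first that $K<1$, so that $a^2=(K-2\ell^2/(3\gamma))/\gamma$. The arithmetic–geometric mean inequality gives
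$$a^2\Big(\frac{9\ell^2}K-M_0\Big)\le\frac{\ell^2}\gamma\Big(3-\sqrt{\frac{2M_0}{3\gamma}}\Big)^2 .$$
Since $\ell^2/\gamma=(1-g)\ell/2$, the last two columns of the table show that $D<0$.

Suppose next that $K=1$, and recall that $a^2<0.64$. We have $\ell_+\le2-\ell$, so $9\ell^2+3\ell_+^2\le12$. For $g\le0.2$ this gives $9\ell^2-M\le11-4q^2/g^2\le1.46$, and
$$D\le0.64\cdot1.46-3.2\cdot0.57^2<0 .$$
For $g\ge0.2$, put $h=1-g$. From $\ell\le\pi^2h/8$ and $q/g=1+\lambda h\ge1+0.68h$ we get
$$9\ell^2-M\le11.9h^2-5.44h-1.1 .$$
The convex function $0.64(11.9h^2-5.44h-1.1)-1.84h$ is negative at $h=0$ and at $h=0.8$. As $4\lambda^2>1.84$, we again have $D<0$.

The function $D$ extends continuously to $[0,1]$. The bounds above hold at $g=0$, and $D(1)=-2a^2$. Hence $D\le-c$, and (S4) gives $J_0\le-cq^2$.

*Step 4: positive margins.* For small $q$, (S3) also gives $J_0\le Cq|t|-|t|^2/8$. Together with Step 3, this yields $J_0\le-c(q^2+|t|^2)$ for small $q\ge0$. In particular, $J_0$ is bounded above by a negative constant outside any neighborhood of the origin.

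Near the origin, $J_\kappa(q,t)$ is smooth in $(\kappa,q,t)$, including negative $q$. For every $\kappa$, it vanishes at the origin together with its gradient. For the value and the $t$-derivatives, this follows from $X(0,\frac12)=\frac12$ and $\partial_t\log X(0,\frac12)=2a$. For the $q$-derivative, the sum over classes is even in $q$ at $t=0$, and the other terms are $O(q^2)$.

The Hessian at the origin is negative definite for $\kappa=0$. By continuity, $J_\kappa\le0$ on a fixed neighborhood of the origin for all small $\kappa$. Outside this neighborhood, use (S1) and
$$J_\kappa\le J_0+C\kappa(1+|t|),$$
which holds because the probability in the definition of $X$ decreases with $\kappa$. ∎

### C. From approximate to exact equilibria

In this section $1/(2n)\le\operatorname{Var}W_{ij}\le2/n$ for $i\ne j$. Let $\mathcal X$ be a nonempty deterministic set of profiles in which the stubborn agents use their prescribed strategies. For a penalty $V\ge0$, define
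$$Z_V=\sum_{x\in\mathcal X}\exp\Big\{-\sum_{i\le n}V(m_i(x))\Big\},\qquad F(V)=\frac1n\mathbb E\log Z_V .$$
Let $\mu_V$ be the probability measure on $\mathcal X$ proportional to the summands. We use the penalties
$$\psi(t)=\frac{t_+^4}{1+t_+^4},\qquad\psi_\kappa(y)=\psi(\kappa-y).$$

**Proposition 2.** *Let $0<\sigma<\sigma'$ and $0<\kappa\le1$. There are $L_*$ and $C$, depending only on these numbers, with the following property. If $d\ge C\log n$ and $F(L_*\psi_\kappa)\ge\sigma'$ for all large $n$, then w.h.p. at least $e^{\sigma n}$ profiles in $\mathcal X$ satisfy $\min_{i\le n}m_i(x)\ge\kappa/2$.*

We first show that a measure spread over exponentially many profiles is unlikely to miss a random half-space.

**Lemma 3.** *For each $\delta>0$ there are $c,C>0$ with the following property. Let $\xi$ be a row of $W$ without its diagonal entry. Let $\nu$ be a fixed probability measure on $\{\pm1\}^{N-1}$ with atoms at most $e^{-\delta n}$. If $C\le S\le\min(cd,\log^2n)$, then*
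$$\mathbb P\big(\nu\{v:\xi\cdot v\ge1\}<e^{-S}\big)\le e^{-cS}.$$

*Proof.* Draw $m=\lfloor e^{S/2}\rfloor$ independent points $v^l$ from $\nu$. Choose $\delta'>0$ so that Hamming balls of radius $\delta'n$ have at most $e^{\delta n/2}$ points. With probability at least $1-e^{-S}$, the points are pairwise at distance at least $\delta'n$. Fix such a sample.

Sudakov's inequality states that $m$ jointly Gaussian centered variables at pairwise $L^2$ distance at least $r$ have expected maximum at least $cr\sqrt{\log m}$. For a Gaussian row, it gives $\mathbb E\max_l\xi\cdot v^l\ge4c_0\sqrt S$, with $c_0=c_0(\delta)$. Put
$$b=\sqrt S/c_0,\qquad Q=b^{-1}\log\sum_le^{b\,\xi\cdot v^l}.$$
Then $0\le Q-\max_l\xi\cdot v^l\le c_0\sqrt S$.

Replacing the Gaussian row by $\xi$ changes $\mathbb EQ$ by at most $Cb^2/\sqrt d$, which is at most $c_0\sqrt S$ when $S\le cd$. Since $Q$ is 1-Lipschitz in each coordinate, Freedman's inequality gives $Q\ge\mathbb EQ-c_0\sqrt S$ except with probability $2e^{-c'S}$. Hence $\max_l\xi\cdot v^l\ge c_0\sqrt S\ge1$ except with total probability $e^{-S}+2e^{-c'S}$.

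On the other hand, if the half-space has mass below $e^{-S}$, the sample misses it with probability at least $1/2$. The claim follows. ∎

The next lemma shows that a penalty is effective if halving it changes $F$ only slightly.

**Lemma 4.** *For each $\delta>0$ there are $0<c_1\le1\le C_1$ with the following property. Let $V=U+L\psi_\kappa$, where $\kappa\le1$ and $1\le L\le\min(c_1d,\log^2n)$. Assume that $U\ge0$ vanishes on $[1,\infty)$ and has its first three derivatives bounded by $\Lambda\ge1$. Suppose that, for some $\eta\in[n^{-1/10},1]$ and $\Delta>0$,*
$$F(V)\ge\delta,\qquad F\big(U+\tfrac L2\psi_\kappa\big)-F(V)\le\eta,$$
$$S:=L\psi(\Delta)\ge C_1\big(\Lambda^2+L\eta\,e^{C_1L/\sqrt d}\big). \tag{S5}$$
*Then $\mathbb E\,\mu_V(m_i<\kappa-\Delta)\le e^{-c_1S}$ for every $i\le n$.*

*Proof.* Condition (S5) implies $\Lambda^2\le S\le L\le d$. By Lemma 1(a), except with probability $e^{-\sqrt n}$,
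$$Z_V\ge e^{\delta n/2}\quad\text{and}\quad Z_{U+L\psi_\kappa/2}\le e^{2\eta n}Z_V .$$
On this event, Markov's inequality gives
$$\mu_V\Big(L\sum_j\psi_\kappa(m_j)>6\eta n\Big)\le e^{-\eta n}. \tag{S6}$$

*Removing the links of player $i$.* Below, $j$ ranges over $\{1,\dots,n\}\setminus\{i\}$. Put
$$m_j^0=m_j-s_jx_jx_iW_{ij},\qquad\psi_j=\psi_\kappa(m_j^0+d^{-1/2}),$$
$$\mathcal G=\Big\{x\in\mathcal X:L\sum_j\psi_j\le6\eta n\Big\},\qquad Z^0=\sum_{x\in\mathcal G}e^{-\sum_jV(m_j^0)} .$$
These objects do not depend on row $i$. Since $\psi_j\le\psi_\kappa(m_j)$, (S6) gives $\mu_V(\mathcal G)\ge1-e^{-\eta n}$.

By a Chernoff bound, row $i$ has $\ell^1$ norm at most $C\sqrt d$ except with probability $e^{-d}$. In that case
$$\sum_j|V(m_j)-V(m_j^0)|\le CL\sqrt d=o(n).$$
Thus, except with probability $2e^{-S}$, we have both $\mu_V(\mathcal G)\ge1-e^{-S}$ and $Z^0\ge e^{\delta n/3}$.

Condition on all entries outside row and column $i$, and assume $Z^0\ge e^{\delta n/3}$. Let $\nu$ be the probability measure on $\mathcal G$ proportional to the summands of $Z^0$, and let $\langle\cdot\rangle$ denote its averages. Its atoms are at most $e^{-\delta n/3}$. The measure $\mu_V(\cdot\mid\mathcal G)$ is proportional to $\nu(x)\Gamma(x)e^{-V(m_i(x))}$, where
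$$\Gamma(x)=\prod_je^{V(m_j^0)-V(m_j)}.$$

*The effect on the other players.* For fixed $x\in\mathcal G$, the factors of $\Gamma(x)$ are independent. We have
$$|\psi'(t)|+|\psi''(t)|\le C\min(t_+,1)^2,\qquad\min(t_+,1)^2\le\sqrt{2\psi(t)} .$$
Within distance $d^{-1/2}$ of $m_j^0$, the first two derivatives of $L\psi_\kappa$ are therefore at most $CL(\sqrt{\psi_j}+1/d)$ in absolute value. Those of $V$ are at most $D_j=C(\Lambda+L\sqrt{\psi_j})$.

Use $e^y\le1+y+y^2e^{|y|}$, $\mathbb EW_{ij}=0$ and $\mathbb EW_{ij}^2\le2/n$. The $j$th factor and its reciprocal then have expectation at most
$$1+\frac Cn\big(D_j+D_j^2e^{D_j/\sqrt d}\big)\le1+\frac Cn\big(\Lambda^2+L^2\psi_je^{CL/\sqrt d}\big).$$
The last inequality follows by considering which of $\Lambda$ and $L\sqrt{\psi_j}$ is larger, and using $\Lambda\le\sqrt d$. By the definition of $\mathcal G$ and (S5), for $C_1$ large,
$$\mathbb E\,\Gamma(x)^{\pm1}\le\exp\big\{C(\Lambda^2+L\eta e^{CL/\sqrt d})\big\}\le e^{S/10}.$$
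So $\langle\Gamma\rangle$ and $\langle\Gamma^{-1}\rangle$ are both at most $e^{S/5}$, except with probability $2e^{-S/10}$.

*The constraint of player $i$.* The map $x\mapsto(s_ix_ix_l)_{l\ne i}$ is at most two-to-one. Lemma 3, applied to the image of $\nu$, gives $\nu(m_i\ge1)\ge e^{-S/10}$ except with probability $e^{-cS}$. By the Cauchy–Schwarz inequality,
$$\langle\Gamma\,\mathbf 1_{\{m_i\ge1\}}\rangle\ge\nu(m_i\ge1)^2/\langle\Gamma^{-1}\rangle .$$
Since $V=0$ on $[1,\infty)$ and $V\ge S$ below $\kappa-\Delta$, we conclude that
$$\mu_V(m_i<\kappa-\Delta\mid\mathcal G)\le e^{-S}\,\frac{\langle\Gamma\rangle\langle\Gamma^{-1}\rangle}{\nu(m_i\ge1)^2}\le e^{-2S/5}.$$
Adding the exceptional probabilities gives a bound $Ce^{-cS}$. This proves the lemma, because $S\ge C_1$. ∎

*Proof of Proposition 2.* Take $c_1,C_1$ from Lemma 4 with $\delta=\sigma$. We construct strengths $L_j$ and widths $\Delta_j$, and put
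$$\kappa_j=\kappa-\sum_{l<j}\Delta_l,\qquad V_j=\sum_{l\le j}L_l\psi_{\kappa_l},\qquad f_j=e^{-c_1L_j\psi(\Delta_j)} .$$
We prove by induction that
$$F(V_j)\ge\frac{\sigma+\sigma'}2,\qquad\mathbb E\,\mu_{V_j}(m_i<\kappa_{j+1})\le f_j\quad(i\le n). \tag{S7}$$
Since $\psi\le1$, Jensen's inequality and (S7) give
$$F(V_j)-F(V_{j+1})\le L_{j+1}f_j . \tag{S8}$$
Because $F$ decreases as the penalty grows, stage $j+1$ can use Lemma 4 with
$$U=V_j,\qquad\eta=\max(L_{j+1}f_j,\,n^{-1/10}),\qquad\Lambda=C_0L_j .$$
Here $C_0$ is an absolute constant, since the strengths will at least double at each stage.

*First stage.* Put $\Delta_0=\kappa/8$ and $\eta_0=\psi(\kappa/8)/(4C_1)$. Let $M$ be a large constant and $L_*=2^{\lceil1/\eta_0\rceil}M$. On $[M,L_*]$, the function $L\mapsto F(L\psi_\kappa)$ is nonincreasing with values in $[\sigma',\log2]$. So some $L_0\in[M,L_*]$ satisfies
$$F(L_0\psi_\kappa/2)-F(L_0\psi_\kappa)\le\eta_0 .$$
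For $M$ large, (S5) holds with $U=0$, $\Lambda=1$ and $\eta=\eta_0$. This gives (S7) for $j=0$.

*Intermediate stages.* Choose $L_0<L_1<\dots<L_T=\sqrt{\log n}$ with $L_j^3\le L_{j+1}\le L_j^9$, by cubing repeatedly and adjusting the last step. Put $\Delta_j=L_j^{-1/20}$ for $0<j<T$, and $\Delta_T=\kappa/8$. For $M$ large,
$$L_j\psi(\Delta_j)\ge\tfrac12L_j^{4/5}\quad(j\le T),\qquad L_{j+1}^2f_j\le1\quad(j<T),\qquad\sum_{0<j<T}\Delta_j\le\frac\kappa8 .$$
At stage $j+1\le T$, we have $L_{j+1}\eta\le1$ and $L_{j+1}\le\sqrt d$. So (S5) follows from
$$\tfrac12L_j^{12/5}\ge C_1(C_0^2L_j^2+e^{C_1}).$$
The losses in (S8) total at most $\sum_j1/L_{j+1}$, which is below $(\sigma'-\sigma)/4$ for $M$ large. Hence (S7) holds up to $j=T$.

*Last stage.* Put $\Delta_{T+1}=\kappa/8$ and $L_{T+1}=B\log n$. Choose the constant $B$ so that $S=B\psi(\kappa/8)\log n$ satisfies
$$c_1S\ge2\log n,\qquad S\ge C_1(C_0^2\log n+1).$$
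Recall that $f_T=\exp\{-c_1\psi(\kappa/8)\sqrt{\log n}\}$. Now choose $C$ so large that $d\ge C\log n$ implies
$$L_{T+1}\le c_1d,\qquad e^{C_1L_{T+1}/\sqrt d}\le f_T^{-1/2}.$$
Then $L_{T+1}\eta\,e^{C_1L_{T+1}/\sqrt d}\to0$, so (S5) holds. The loss in (S8) is $o(1)$. Thus (S7) holds for $j=T+1$, with $f_{T+1}\le n^{-2}$ and $\kappa_{T+2}\ge\kappa/2$.

By a union bound over players and Markov's inequality, w.h.p. the profiles with all margins at least $\kappa/2$ carry at least half of $\mu_{V_{T+1}}$. Every summand of $Z_{V_{T+1}}$ is at most one, so there are at least $Z_{V_{T+1}}/2$ such profiles. By (S7) and Lemma 1(a), this number exceeds $e^{\sigma n}$ w.h.p. ∎

### D. Proofs of Theorem 1 and Theorem 3(i)

Choose $\kappa$ as in Proposition 1 with $\sigma_\kappa>\sigma$, and fix $\sigma'\in(\sigma,\sigma_\kappa)$. Take $L_*$ from Proposition 2. The constant $\varepsilon$ is chosen last.

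For Theorem 1, let $\mathcal X$ consist of the profiles with $|\sum_{j\le N}x_j|\le1$. For Theorem 3(i), require this balance within each type. In both cases, for small $\varepsilon$,
$$|\mathcal X|\ge2^ne^{-\varepsilon n},\qquad n\operatorname{Var}W_{ij}=1+O(\varepsilon),\qquad\Big|\sum_{j\neq i}p_{ij}x_j\Big|\le2\quad(x\in\mathcal X).$$

Let $\Psi=\log Z_{L_*\psi_\kappa}$. First evaluate it at the GOE matrix $G$ on the first $n$ players, ignoring the stubborn agents. Then $e^{\Psi(G)}\ge\sum_{x\in\mathcal X}\mathbf 1_{\mathcal E_x}$. Proposition 1 and the Paley–Zygmund inequality give
$$\mathbb P\big(\Psi(G)\ge(\sigma_\kappa-2\varepsilon)n\big)\ge e^{-3\varepsilon n}.$$
By Lemma 1(a), $\mathbb E\Psi(G)\ge(\sigma_\kappa-CL_*\sqrt\varepsilon)n$.

A Gaussian counterpart of $W$ is obtained from $G$ by rescaling its type blocks by factors $1+O(\varepsilon)$ and adding the rows and columns of the stubborn agents. The rescaling changes $G$ by a matrix of expected operator norm $O(\varepsilon)$. The stubborn agents add to each $(Gx)_i$ a centered variable of variance at most $2\varepsilon$, which does not depend on $x$. Since $\psi$ is Lipschitz, $\mathbb E\Psi$ changes by at most $CL_*\sqrt\varepsilon\,n$. Lemma 1(b) now gives
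$$F(L_*\psi_\kappa)\ge\sigma_\kappa-CL_*\sqrt\varepsilon-o(1)\ge\sigma'$$
for small $\varepsilon$.

Since $d\ge np/2$, Proposition 2 yields w.h.p. at least $e^{\sigma n}$ profiles in $\mathcal X$ with all margins at least $\kappa/2$. At each of them, every advantage is at least
$$\kappa\sqrt d/2-2\ge\kappa\sqrt{np}/4 .\qquad∎$$

### E. Proof of Theorem 2

From now on $k=0$. We first describe a device used in all remaining proofs.

For small $\varepsilon>0$, take a smooth nonincreasing function $v$ that vanishes on $[-\varepsilon,\infty)$ and equals $\log(1/\varepsilon)$ on $(-\infty,-2\varepsilon]$. Then
$$e^{-v(y)}\le\mathbf 1_{\{y\ge-2\varepsilon\}}+\varepsilon .$$
On $G(n,p)$, put $h(x)=p\sum_jx_j/\sqrt d$. The advantage of player $i$, divided by $\sqrt d$, equals $m_i(x)+s_ix_ih(x)+O(d^{-1/2})$.

The *soft count* of a family of profiles, or pairs of profiles, replaces each requirement that a player be satisfied by the factor $e^{-v(m_i+s_ix_ih)}$. For large $d$ it is at least the true count. Jensen's inequality and Lemma 1 give the following principle.

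> **Transfer.** If the Gaussian soft count has expectation at most $e^{bn+o(n)}$, then w.h.p. the true count is at most $e^{bn+o(n)}$. In particular, it is w.h.p. zero if $b<0$.

For the GOE matrix, $x_i(Gx)_i=z_i+\tau$ jointly in law, with $\tau\sim N(0,1/n)$. Fix one of the $n+1$ values of $h$, and bound the sum over profiles with $h(x)=h$ by the sum over all profiles. Given $\tau$, summing over $x_i$ gives player $i$ a factor of at most
$$\sum_{x_i=\pm1}\Phi\big(s_i(\tau+x_ih)\big)+C\varepsilon=1+s_iD+C\varepsilon,$$
where
$$D=\Phi(h+\tau)-\Phi(h-\tau),\qquad|D|\le\sqrt{2/\pi}\,|\tau| .$$
The expected soft count is therefore at most
$$e^{C\varepsilon n+o(n)}\,\mathbb E\,e^{n|\beta|\sqrt{2/\pi}\,|\tau|}\le e^{(\beta^2/\pi+C\varepsilon)n+o(n)}.$$
Apply the transfer principle and let $\varepsilon\to0$. ∎

### F. Proof of Theorem 3(ii)

Suppose $\rho>0$. By Chernoff bounds, w.h.p. every conformist has more conformist than rebel neighbors. Give all conformists strategy $1$, so that they are satisfied whatever the rebels do. The rebels then play a potential game, which has a PNE. This is the argument of Zhang et al. (2018).

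Suppose now $\rho<0$. Write $p_1=p(1+\rho)<p_2=p(1-\rho)$, and take
$$d=\tfrac n2\big[p_1(1-p_1)+p_2(1-p_2)\big].$$
Then $\operatorname{Var}W_{ij}=(1-\bar\rho s_is_j)/n$, where $|\rho|/2\le\bar\rho\le|\rho|$ because $p\le1/4$. Let $M_C$ and $M_R$ be the sums of the strategies of conformists and of rebels. The role of $h$ is now played, for the two types, by
$$h_C=\frac{p_1M_C+p_2M_R}{\sqrt d},\qquad h_R=\frac{p_2M_C+p_1M_R}{\sqrt d}.$$
Write $h_i$ for the value belonging to the type of player $i$.

*Unbalanced profiles.* Lei and Rinaldo (2015, Theorem 5.2) show that a graph with independent edges satisfies $\|A-\mathbb EA\|\le C\sqrt{\bar d}$ w.h.p. whenever $\bar d\ge\max(n\max p_{ij},\log n)$. Thus $\|W\|\le C$ w.h.p. On this event there is a constant $H$ such that, at every profile, fewer than $|\rho|n/8$ players have $|(Wx)_i|>H-1$.

Call a type *polarized* if its sum of strategies has absolute value at least $(1-|\rho|/2)n/2$. At a PNE, the following statements hold.

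- If $|h_C|>H$, the conformists are polarized and $M_C$ has the sign of $h_C$.
- If $|h_R|>H$, the rebels are polarized and $M_R$ has the sign of $-h_R$.
- If one type is polarized, the value of $h$ for the other type has the sign of the polarized sum and absolute value at least $|\rho|np/(2\sqrt d)>H$.

Either $|h_C|>H$ or $|h_R|>H$ would thus force
$$\operatorname{sgn}M_R=\operatorname{sgn}h_C=\operatorname{sgn}M_C=\operatorname{sgn}h_R=-\operatorname{sgn}M_R\neq0,$$
which is impossible. So every PNE has $|h_C|,|h_R|\le H$. Solving for the sums gives $M_C,M_R=O(n/\sqrt d)$.

*Balanced profiles.* Consider the soft count of profiles with $|h_C|,|h_R|\le H$. For these profiles, $\sum_is_ix_ih_i=o(n)$.

Use the Gaussian counterpart with diagonal variance $2(1-\bar\rho)/n$. Its margin vector has covariance
$$I+ss^\top/n-\bar\rho\,\mathbf{11}^\top/n,$$
and $s$ is orthogonal to $\mathbf 1$. Take as reference the law of $m_i=z_i+s_i\tau$, with $\tau\sim N(0,1/n)$. Let $\bar m$ be the average margin. For any $\lambda\in(0,1)$, the density relative to the reference law is at most
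$$Ce^{-|\rho|n\bar m^2/4}\le C\min\big\{1,\ e^{n(\lambda^2/|\rho|-\lambda\bar m)}\big\}.$$

By the first bound in the minimum, the region $|\tau|>2$ contributes at most $C2^ne^{-2n}$. For $|\tau|\le2$, use the second bound and put
$$f(b)=\mathbb E\big[e^{-\lambda(z+b)}\mathbf 1_{\{z+b\ge0\}}\big],\qquad b_i=s_i(\tau+x_ih_i).$$
Given $\tau$, a profile contributes at most
$$e^{n\lambda^2/|\rho|+o(n)}\prod_i\big(f(b_i)+C\varepsilon\big).$$
The $b_i$ are bounded and have sum $o(n)$. The function $f$ is positive and log-concave, being a convolution of log-concave functions. So the product is at most $f(0)^ne^{C\varepsilon n+o(n)}$.

Summing over profiles, this region has exponential rate at most
$$\log(2f(0))+\lambda^2/|\rho|+C\varepsilon .$$
Since $2f(0)=1-\lambda\sqrt{2/\pi}+O(\lambda^2)$, the rate is negative for small $\lambda$ and then small $\varepsilon$. The transfer principle completes the proof. ∎

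### G. Proof of Theorem 4

Here $\beta<0$. We choose a small absolute constant $\delta$, then require $|\beta|$ to be small in terms of $\delta$, and finally take $\varepsilon$ small in terms of both. We use the notation of section E.

*Step 1: w.h.p. every PNE has $|h(x)|\le4$.* Since $-x$ is a PNE whenever $x$ is, it suffices to exclude $h>4$. Such profiles have $\sum x_i>0$, so we may insert the factor $e^{\lambda\sum x_i}$ with $\lambda=|\beta|$. Given $\tau$, the factor of player $i$ becomes at most
$$\cosh\lambda+s_i(D\cosh\lambda+P\sinh\lambda)+C\varepsilon,\qquad P=\Phi(\tau+h)-\Phi(\tau-h).$$
Including the density of $\tau$, the exponential rate is at most
$$-\tau^2/2+\cosh\lambda-1+|\beta||D|\cosh\lambda-|\beta|P\sinh\lambda+C\varepsilon .$$
For $|\tau|>1$, this is at most $-\tau^2/4$. For $|\tau|\le1$, we have $P\ge0.99$ and $|D|\le2\varphi(3)|\tau|\le0.01|\tau|$, so the rate is at most $-\beta^2/3+C\varepsilon$. The transfer principle proves the claim.

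*Step 2: w.h.p. every profile at Hamming distance between $\delta n/2$ and $\delta n$ from a PNE has more than $3\delta n$ dissatisfied players.* By Step 1, a counterexample gives a triple $(x,x',B)$ such that:

- $|h(x)|\le4$, and $x,x'$ differ in $rn$ places, where $\delta/2\le r\le\delta$;
- $B$ contains these places and $|B|\le4\delta n$;
- every player outside $B$ is satisfied at both $x$ and $x'$.

We bound the Gaussian soft count of such triples. Fix $B$, both profiles on $B$, and the values $h=h(x)$ and $h'=h(x')$. There are at most $e^{C\delta\log(1/\delta)n}$ choices.

For $i\notin B$, we have $x_i(Gx)_i=I_i+O_i$ and $x_i(Gx')_i=I_i-O_i$. Jointly in law,
$$I_i=\sqrt{1-r}\,z_i+\tau,\qquad O_i=\sqrt r\,z_i',$$
with $\tau\sim N(0,1/n)$. Given $\tau$, summing over $x_i$ gives a player of type $s$ a factor of at most $f_s+C\varepsilon$, where
$$f_s=\sum_{x_i=\pm1}\mathbb P\big(s(I_i+O_i+x_ih)\ge0,\ s(I_i-O_i+x_ih')\ge0\big).$$
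Let $Y=I_i+O_i+h$ and $Y'=I_i-O_i+h'$. Adding over the two types gives
$$f_1+f_{-1}\le2-\mathbb P(YY'<0).$$

The difference $Y-Y'=2O_i+h-h'$ is normal with standard deviation $2\sqrt r$. With probability at least $1/2$, it has absolute value at least $\sqrt r$ and $|O_i|\le1$. Given such an $O_i$, we have $YY'<0$ whenever $Y$ lies in a certain interval of length $\sqrt r$ inside $[-1,1]$. If $|\tau|\le1$, the conditional mean of $Y$ lies in $[-6,6]$. Hence
$$\mathbb P(YY'<0)\ge c\sqrt\delta\qquad(|\tau|\le1).$$

Pair conformists with rebels outside $B$. There are at least $n/4$ pairs, and each contributes at most $((f_1+f_{-1})/2+C\varepsilon)^2$. At most $(|\beta|+4\delta)n+2$ players remain, and each contributes at most $3$. The exponential rate is therefore at most
$$-\frac{\tau^2}2-c\sqrt\delta\,\mathbf 1_{\{|\tau|\le1\}}+C\big(\delta\log(1/\delta)+|\beta|+\varepsilon\big),$$
with absolute constants $c,C$. With our order of choices, this is bounded above by a negative constant. The transfer principle proves the claim.

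*Step 3: the hitting time.* Require also $\beta^2\le\delta/10$. By Theorem 2, w.h.p. there are at most $e^{\delta n/10}$ PNE. Fix a network with this property and that of Step 2. For small $\delta$, the profiles within distance $\delta n$ of some PNE form a fraction at most $e^{-\delta n/10}$ of all profiles. Start the dynamics at any other profile.

Fix a PNE $x^*$, and let $R_t$ be the distance from it at time $t$. While $\delta n/2\le R_t\le\delta n$, at least $2\delta n$ dissatisfied players agree with $x^*$, and at most $\delta n$ players disagree with it. So $R_t$ increases with probability at least $2\delta$ and decreases with probability at most $\delta$. It follows that $2^{-R_t}$ is a supermartingale in this range.

By optional stopping, the probability of passing from $\lfloor\delta n\rfloor$ to below $\delta n/2$ before exceeding $\delta n$ is at most $2^{1-\delta n/2}$. Any path that reaches $x^*$ makes such a passage. Take a union bound over its starting time and over $x^*$. The probability of reaching a PNE within $e^{\delta n/10}$ steps is then at most
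$$e^{\delta n/5}\,2^{1-\delta n/2}\le e^{-\delta n/10}.$$
This proves the theorem with $c=\delta/10$. ∎
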